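# Asymptotic Normality and Local Minimax Rates for the Nonparametric Covariance Model Near Singularity

Claude

*Autonomous unpublished manuscript*

*Abstract:* Yin, Geng, Li and Wang (2010) proved asymptotic normality of a kernel estimator of a fixed conditional covariance function. We extend this theory to covariance matrices that approach singularity. The setting is estimation at an interior point, with fixed dimensions, known Hölder exponents, bounded kurtosis, and a design density bounded above and below. We construct a positive definite estimator with one bandwidth for each pair of eigendirections. Above an explicit eigenvalue threshold, it attains the local minimax rate in probability for all linear functionals at once, with no logarithmic loss, in every index dimension and at every smoothness. This requires a smoothness condition on the unknown mean, which is necessary up to an arbitrarily small power of $n$. For a scalar index, a twice differentiable covariance and a Lipschitz mean, and under slightly stronger moment conditions, every linear functional is asymptotically normal when the smallest eigenvalue is of larger order than $n^{-2}$. At order $n^{-2}$, no estimator is uniformly consistent in relative error.

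*Key words and phrases:* Asymptotic normality, conditional covariance, local minimax rate, local polynomial regression, positive definiteness, singular covariance.

## 1. Introduction

The nonparametric covariance model treats $m(u)=E(X|U=u)$ and $\Sigma(u)=\mathrm{Cov}(X|U=u)$ as unknown smooth functions. For a scalar index and twice differentiable $m$ and $\Sigma$, Yin, Geng, Li and Wang (2010, Theorem 1) showed that each entry of a kernel estimator of $\Sigma(u)$ is asymptotically normal at rate $n^{-2/5}$, with the same limit as if $m$ were known. They used a single bandwidth to keep the estimator positive definite, and asked for a method that combines flexible bandwidths, positive definiteness and permutation invariance. Chen and Leng (2015) obtained the first two properties through the Cholesky decomposition. Chen and Leng (2016) treated sparse high-dimensional matrices, and Petersen, Deoni and Müller (2019) took a Fréchet regression approach. For a scalar response, the effect of the mean was determined by Wang, Brown, Cai and Levine (2008) for an equispaced design and by Shen, Gao, Witten and Han (2020) for a univariate random design. Aronow and Lopatto (2026) and Dobriban, Mukherjee, Robins and Wang (2026) studied a constant variance under multivariate random designs.

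An error of order $n^{-2/5}$ says nothing about a direction whose variance is smaller than $n^{-2/5}$. Such directions dominate the precision matrix and the Stein loss. The closest work we know on small values is the following. Patschkowski and Rohde (2016) showed that a density can be estimated faster where it is small. Ray and Schmidt-Hieber (2016) obtained value-dependent rates in scalar white noise models, including one for a variance, over classes of functions that are flat near their zeros. Reiß and Winkelmann (2023) tested the rank of a time-varying covariance matrix of Hölder smoothness at most one. These papers do not give direction-dependent estimation rates or a limit theory for a nearly singular matrix.

We supply both, in the setting stated in the abstract. An explicit function $\rho_n(s,t)$ gives the optimal error for the covariance between eigendirections with variances $s$ and $t$. Theorem 1 is a normal approximation on this scale, for laws whose condition number may grow polynomially in $n$. For a fixed nonsingular model it gives the asymptotic variance of Yin et al. (2010), removes their design-dependent bias term, and needs a mean of Hölder exponent only greater than $1/5$. Theorem 2 is an error bound with no lower bound on the eigenvalues. Theorem 3 shows that the rates, the eigenvalue threshold and the requirement on the mean are sharp. When $\Sigma$ has more than two derivatives, the threshold changes form at index dimension four.

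Section 2 presents the estimator and the results, Section 3 works through an example, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2. Nonparametric Covariance Model

### 2.1. The model and estimator

Let $(X_i,U_i)$, $i=1,\dots,n$, be independent copies of $(X,U)\in\mathbb R^p\times\mathbb R^q$, with $p$ and $q$ fixed. Put $e=X-m(U)$. We take the point of interest to be the origin, and write $\Sigma_0=\Sigma(0)$ and $B_r=\{z:|z|\le r\}$. The symbol $\preceq$ is the positive semidefinite order.

Let $\alpha,\beta>0$ be the Hölder exponents of $m$ and $\Sigma$, and let $\gamma=\min(\beta,2)$. For $s,t>0$, set
$$J(s,t;h)=\int_0^h\frac{r^{q-1}\,dr}{(s+r^\gamma)(t+r^\gamma)}.$$
Define $h_n(s,t)$ as the unique solution of $nh^{2\beta}J(s,t;h)=1$, and put
$$\rho_n(s,t)=h_n(s,t)^\beta.$$
Let $\tau_n$ be the unique solution of $\rho_n(\tau_n,\tau_n)=\tau_n$. By Lemma 1,
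$$\tau_n\asymp\begin{cases}n^{-\beta/q},&\beta\le2,\\ n^{-2/q},&\beta>2,\ q\le3,\\ (n\log n)^{-1/2},&\beta>2,\ q=4,\\ n^{-\beta/(2\beta+q-4)},&\beta>2,\ q\ge5.\end{cases}\tag{2.1}$$
The estimator uses an integer $k$, through
$$\tau=k^\chi(\tau_n+n^{-2\alpha/q}),\qquad \chi=2+\frac{3\beta+4\alpha}{q},\qquad \epsilon_n=(k/n)^{2\alpha/q}.$$

**The basic smoother.** Take a subsample of size $N$ and partition $\mathbb R^q$ into cubes $G$ of side $\ell=(k/N)^{1/q}$. Let $z_G$ be the center of $G$, let $N_G$ be its number of observations, and let $r_G=|z_G|+\sqrt q\,\ell$.

Within each cell, regress $X$ by least squares on polynomials in $U$ of degree less than $\alpha$. Let $M=(M_{ii'})$ be the projection onto the residual space, $d_G=\mathrm{tr}\,M$, and $\hat e_i$ the residuals. For $d_G>0$ and a function $g$, write
$$Y_G=\sum_{U_i\in G}\hat e_i\hat e_i^\top,\qquad g_G=d_G^{-1}\sum_{U_i\in G}M_{ii}\,g(U_i).$$
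Given $s,t,h$ and a kernel $K$, let
$$\Omega_G=(s+r_G^\gamma)(t+r_G^\gamma),\qquad\kappa_G=K(z_G/h)/\Omega_G.$$
Minimize $\sum_{G:d_G>0}\kappa_Gd_G\|Y_G/d_G-Q_G\|_F^2$ over matrix polynomials $Q$ of degree less than $\beta$, and set $\hat S(s,t)=Q(0)$. If the minimizer is not unique, set $\hat S(s,t)=0$. In either case
$$\hat S(s,t)=\sum_Gw_GY_G,$$
with scalar weights that depend only on the design and on $(s,t,h)$, and with $w_G=0$ when $d_G=0$.

**The estimator.**

1. From the first $n_1=\lceil n/k\rceil$ observations, compute $\tilde S=\hat S(\tau,\tau)$ with bandwidth $h_{n_1}(\tau,\tau)$. Let $(\tilde\lambda_j,\hat v_j)$ be its eigenpairs, and put $s_j=\tau+\max(\tilde\lambda_j,0)$.

2. From the other $n_2=n-n_1$ observations, compute $\hat S(s_j,s_l)$ with the bandwidth $h(s_j,s_l)$ of (C6) below.

3. Set
$$\hat\Sigma^\circ=\sum_{j,l}\hat v_j\hat v_j^\top\hat S(s_j,s_l)\hat v_l\hat v_l^\top,\qquad\hat\Sigma=\hat\Sigma^\circ+\{\tau_n-\lambda_{\min}(\hat\Sigma^\circ)\}_+I.\tag{2.2}$$

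The matrix $\hat\Sigma$ is always positive definite. It is equivariant under orthogonal transformations of $X$, and in particular under permutations.

**Remark 1.** Smoothing squared residuals with a degrees-of-freedom correction goes back to Ruppert, Wand, Holst and Hössjer (1997); see Fan and Gijbels (1996) for local polynomials. Learning the scale of a covariance matrix from a crude first estimate is also used by Kamath, Li, Singhal and Ullman (2019). The form of $\Omega_G$ comes from a matrix version of the inequality of Glaeser (1963) for nonnegative functions (Lemma 2).

### 2.2. Theoretical properties

Let $\mathcal H(\beta,L)$ consist of the functions on $B_1$ whose derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$, and whose derivatives of the last order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. Any other fixed radius could replace 1.

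**Regularity conditions**

(C1) (Design) On $B_1$, $U$ has a density $f$ with $0<f_0\le f\le f_1$.

(C2) (Moments) For some $\delta\ge0$, $E(|a^\top e|^{4+\delta}\,|\,U=z)\le L_1\{a^\top\Sigma(z)a\}^{2+\delta/2}$ for all $a\in\mathbb R^p$ and $z\in B_1$.

(C3) (Mean) The components of $m$ lie in $\mathcal H(\alpha,L)$.

(C4) (Covariance) The entries of $\Sigma$ lie in $\mathcal H(\beta,L)$.

(C5) (Kernel) $K$ is a continuous symmetric density, zero outside $B_1$ and positive on $B_{1/2}$.

(C6) (Tuning) $3\le k\le\log n$, and $h(s,t)$ is a symmetric measurable function with $\Lambda^{-1}\le h(s,t)/h_n(s,t)\le\Lambda$ for a constant $\Lambda\ge1$.

Let $\mathcal P$ be the set of laws satisfying (C1)–(C4). We assume that $\mathcal P$ is nonempty and that $L_1$ is large enough to allow Gaussian errors.

For a symmetric $A$, and a positive definite $\Gamma$ with eigenpairs $(\lambda_j,v_j)$, define
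$$R_n(A,\Gamma)=\max_{j,l}|v_j^\top Av_l|\,\rho_n(\lambda_j,\lambda_l).$$
This will be the rate for $\mathrm{tr}(A\Sigma_0)$ when $\Sigma_0$ is comparable to $\Gamma$. Individual entries of $\Sigma_0$ and directional variances $a^\top\Sigma_0a$ are special cases.

For $i$ in the second subsample, let $w_i^{jl}$ be the weight of the cell of $U_i$ in $\hat S(s_j,s_l)$. Let $\mathcal F$ be generated by the first subsample and all the $U_i$. Put
$$W_i=\sum_{j,l}(\hat v_j^\top A\hat v_l)\,w_i^{jl}\,\hat v_j\hat v_l^\top,\qquad\theta_n=\sum_iM_{ii}\,\mathrm{tr}\{W_i\Sigma(U_i)\}-\mathrm{tr}(A\Sigma_0),$$
$$Z_n=\sum_i\big[e_i^\top W_ie_i-\mathrm{tr}\{W_i\Sigma(U_i)\}\big],\qquad V_n=\mathrm{Var}(Z_n|\mathcal F).$$
Thus $Z_n$ is the fluctuation of the same smoother applied to the true errors.

**Theorem 1.** *Assume (C1)–(C6) with $\delta>0$. The law and the symmetric matrix $A\ne0$ may change with $n$. Write $\lambda=\lambda_{\min}(\Sigma_0)$ and $R_n=R_n(A,\Sigma_0)$, and suppose that*
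$$k\to\infty,\qquad\lambda\ge\tau,\qquad\epsilon_n=o\{\rho_n(\lambda,\lambda)\}.\tag{2.3}$$

*(a) We have*
$$\mathrm{tr}\{A(\hat\Sigma-\Sigma_0)\}=\theta_n+Z_n+o_P(R_n),\qquad|\theta_n|+V_n^{1/2}=O_P(R_n).$$
*The bounded Lipschitz distance between the law of $Z_n/R_n$ given $\mathcal F$ and $N(0,V_n/R_n^2)$ tends to zero in probability.*

*(b) Suppose also that $q=1$, $\beta>1$, and, for a constant $c_0>0$,*
$$\mathrm{Var}(e^\top We\,|\,U=z)\ge c_0\,\mathrm{tr}[\{W\Sigma(z)\}^2]\quad\text{for all symmetric }W\text{ and }z\in B_1.\tag{2.4}$$
*Then $V_n\asymp R_n^2$ with probability tending to one, and*
$$V_n^{-1/2}\big[\mathrm{tr}\{A(\hat\Sigma-\Sigma_0)\}-\theta_n\big]\to N(0,1)\quad\text{in distribution.}$$

Gaussian errors satisfy (2.4) with $c_0=2$. No eigenvalue gap is assumed. Section 2.3 shows that when $q=1$, $\beta>1$ and $\alpha\ge\gamma/2$, a slowly growing $k$ satisfies (2.3) whenever $n^\gamma\lambda\to\infty$.

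For comparison with Yin et al. (2010), let $\nu_0=\int K^2$, $\mu_2=\int z^2K(z)\,dz$, and $\omega_{j_1j_2}(z)=\mathrm{Var}(e_{j_1}e_{j_2}|U=z)$.

**Corollary 1.** *Assume (C1)–(C6) for a fixed law, with $q=1$, $\beta=2$, $\alpha>1/5$, $\delta>0$ and $k\to\infty$. Let $\Sigma_0$ be nonsingular, let $\Sigma$ be twice continuously differentiable, and let $f$ and $\omega_{j_1j_2}$ be continuous at 0. Let $nh^5\to c>0$. Take $h(s,t)=h$ for $s,t\in[\lambda_{\min}(\Sigma_0)/2,\,4\lambda_{\max}(\Sigma_0)]$, as (C6) allows for large $\Lambda$. Then*
$$\sqrt{nh}\Big\{\hat\sigma_{j_1j_2}-\sigma_{j_1j_2}(0)-\frac{h^2\mu_2}{2}\ddot\sigma_{j_1j_2}(0)\Big\}\to N\Big(0,\frac{\nu_0\,\omega_{j_1j_2}(0)}{f(0)}\Big).$$

The variance is the one in their Theorem 1. Their bias term in $\dot f/f$ is absent, and $m$, $f$ and the fourth moments need not be differentiable. Unlike their theorem, the corollary requires a nonsingular $\Sigma_0$, a compactly supported kernel and $\delta>0$.

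The next bound holds on all of $\mathcal P$, including singular $\Sigma_0$.

**Theorem 2.** *Assume (C1)–(C6). For each $\eta\in(0,1)$ there are $C,k_0,n_0$ such that, for $n\ge n_0$, $k_0\le k\le\log n$ and every law in $\mathcal P$, the following holds with probability at least $1-\eta$. For all unit vectors $a$ and $b$,*
$$|a^\top(\hat\Sigma-\Sigma_0)b|\le C\big\{\rho_n(a^\top\Sigma_0a+\tau,\ b^\top\Sigma_0b+\tau)+\epsilon_n\big\}.$$

For the converse, let $\mathcal P(\Gamma)$ be the set of laws in $\mathcal P$ with $\Gamma/2\preceq\Sigma_0\preceq2\Gamma$. The infima below run over all estimators.

**Theorem 3.** *Both statements hold even if $f$ is known and the errors are Gaussian.*

*(a) There is $c>0$ such that, for large $n$, all $\Gamma$ with $\tau_nI\preceq\Gamma\preceq(L/2)I$, and all symmetric $A$,*
$$\inf_{\tilde\theta}\sup_{P\in\mathcal P(\Gamma)}P\big\{|\tilde\theta-\mathrm{tr}(A\Sigma_0)|\ge cR_n(A,\Gamma)\big\}\ge\frac14.$$
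*This remains true if $m=0$ is known.*

*(b) Let $\lambda=\lambda(n)\in[\tau_n,L/4]$ satisfy $n^{-2\alpha/q}\ge n^{\zeta_0}\rho_n(\lambda,\lambda)$ for some $\zeta_0>0$. Write $\sigma=\sigma_{11}(0)$. Then, for some $\zeta_1>0$,*
$$\liminf_{n\to\infty}\ \inf_{\tilde\sigma}\sup_{P\in\mathcal P:\ \Sigma_0\succeq\lambda I}P\big\{|\tilde\sigma-\sigma|\ge n^{\zeta_1}\rho_n(\sigma,\sigma)\big\}\ge\frac12.$$

**Corollary 2.** *(a) Let $\tau_nI\preceq\Gamma\preceq(L/2)I$ have smallest eigenvalue $\lambda$, and suppose*
$$n^{-2\alpha/q}=O\{\rho_n(\lambda,\lambda)\}.\tag{2.5}$$
*Then $R_n(A,\Gamma)$ is the minimax rate in probability for $\mathrm{tr}(A\Sigma_0)$ over $\mathcal P(\Gamma)$. The estimator (2.2) with $k=k_0(\eta)$ attains it with probability at least $1-\eta$, for all $A$ simultaneously and without knowledge of $\Gamma$.*

*(b) Suppose $n^{-2\alpha/q}=O(\tau_n)$, and let $\lambda=\lambda(n)\in(0,L/4]$. There is an estimator $\tilde\Sigma$ with $\Sigma_0^{-1/2}\tilde\Sigma\Sigma_0^{-1/2}\to I$ in probability, uniformly over $\{P\in\mathcal P:\Sigma_0\succeq\lambda I\}$, if and only if $\lambda/\tau_n\to\infty$.*

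The convergence in (b) is equivalent to consistency under the Stein loss or the quadratic loss. Hence the eigenvalue condition in Theorem 1 can be weakened by at most the slowly growing factor $k^\chi$, provided $n^{-2\alpha/q}=O(\tau_n)$.

Theorem 3(b) shows that (2.5) is necessary up to an arbitrarily small power of $n$. Condition (2.5) holds for every $\Gamma\succeq\tau_nI$ if $\alpha\ge\beta/2$, or if $\alpha\ge1$ and $q\le3$. For fixed $\Gamma$ and $q=1$ it reads $\alpha\ge\beta/(4\beta+2)$, in agreement with the scalar rate of Shen et al. (2020).

### 2.3. The choice of bandwidths

The default choice is $h(s,t)=h_n(s,t)$, which requires solving one monotone scalar equation. A preferred bandwidth can be used after truncating it to the interval in (C6).

For $q=1$, $\beta>1$ and $t\le s$, we have $J(s,t;h)\asymp\min(h,t^{1/\gamma})/(st)$. Therefore
$$\rho_n(s,t)\asymp\max\Big\{\Big(\frac{st}{n}\Big)^{\beta/(2\beta+1)},\ \Big(\frac{s\,t^{1-1/\gamma}}{n}\Big)^{1/2}\Big\},\qquad\tau_n\asymp n^{-\gamma}.\tag{2.6}$$
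If in addition $\alpha\ge\gamma/2$, then $\tau\asymp k^\chi n^{-\gamma}$ and $\epsilon_n\le k^\gamma n^{-\gamma}$. For $\lambda\ge\tau$, (2.6) gives $\rho_n(\lambda,\lambda)\ge ck^{\chi/2}n^{-\gamma}$. Since $\chi/2>\gamma$, the last condition in (2.3) follows from the first two. So for any prescribed lower bound on $\lambda$ of larger order than $n^{-\gamma}$, (2.3) holds when $k$ grows slowly enough.

## 3. An Example

Take $q=1$, $\beta=2$, a Lipschitz mean, and $\Sigma_0=\mathrm{diag}(1,\lambda)$, with $L\ge2$. By (2.6) and Corollary 2, the local minimax rates are as follows.

| Order of $\lambda$ | $\sigma_{11}(0)$ | $\sigma_{12}(0)$ | $\sigma_{22}(0)$ |
|---|---|---|---|
| $1$ | $n^{-2/5}$ | $n^{-2/5}$ | $n^{-2/5}$ |
| $n^{-1}$ | $n^{-2/5}$ | $n^{-3/4}$ | $n^{-6/5}$ |
| $\tau_n\asymp n^{-2}$ | $n^{-2/5}$ | $n^{-1}$ | $n^{-2}$ |

By Theorem 2, the rates in the last row are also attained when $\lambda=0$. All of them persist under an unknown rotation of $X$, with the entries read in the rotated basis.

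Now let $\Sigma(z)=\mathrm{diag}(1,\lambda+z^2)$, with a uniform design and Gaussian errors. Even with a known mean, a kernel average with $h\asymp n^{-1/5}$ has bias of order $n^{-2/5}$ for $\sigma_{22}(0)$. It is therefore inconsistent in relative error once $\lambda=O(n^{-2/5})$. In contrast, $\hat\sigma_{22}/\lambda$ is consistent and asymptotically normal whenever $n^2\lambda\to\infty$ and $k$ grows slowly enough. Its error is of order $(n\sqrt\lambda)^{-2/5}$.

## 4. Concluding Remarks

The results are pointwise, hold in probability, and use known $\alpha$ and $\beta$. The exponent $\chi$ was chosen for ease of proof, and we have not studied finite-sample tuning.

The class $\mathcal P(\Gamma)$ constrains $\Sigma$ only at the point of interest. Faster rates may be possible if the small eigenvalues are known to stay small nearby. For the same reason, when $q\ge2$ or $\beta\le1$, we do not rule out that $V_n/R_n^2\to0$ in Theorem 1(a). When (2.5) fails by a power of $n$, we prove that the rate $\rho_n$ is unattainable, but we do not identify the rate that replaces it.

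## Appendix

Constants $c,C$ depend only on $p,q,\alpha,\beta$ and the quantities fixed in (C1)–(C6), unless stated otherwise. They never depend on $k$, $n$ or the law. In Appendices A–C, $k$ and $n$ exceed sufficiently large constants, so that in particular $\tau\le1$.

### A. Preliminary lemmas

**Lemma 1.** *Let $y\ge1$.*

*(i) $J(s,t;yh)\le y^qJ(s,t;h)$.*

*(ii) As functions of $s$, $\rho_n(s,t)$ is nondecreasing and $\rho_n(s,t)^2/s$ is nonincreasing. Consequently, if $|x|\le1$ and $x^2s\le ys'$, then $|x|\rho_n(s,t)\le\sqrt y\,\rho_n(s',t)$.*

*(iii) $\rho_n(ys,ys)\le y^{2\beta/(2\beta+q)}\rho_n(s,s)$.*

*(iv) $\rho_n\le\rho_N\le(n/N)^{1/2}\rho_n$ for $N\le n$.*

*(v) $\tau_n$ is well defined, satisfies (2.1), and is at least $n^{-\beta/q}$.*

*Proof.* Part (i) follows by a change of variable.

Since $J$ decreases in $s$, $h_n$ increases in $s$. Also $\rho_n^2/s=1/\{n\,sJ(s,t;h_n)\}$, and $sJ$ increases in both $s$ and $h$. This gives the first claim of (ii). For the second, treat $s\le s'$ and $s>s'$ separately.

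For (iii), put $g=y^{2/(2\beta+q)}$ and $h=h_n(s,s)$. Since $g^\gamma\le y$, we have $J(ys,ys;gh)\ge g^qy^{-2}J(s,s;h)$. Hence $n(gh)^{2\beta}J(ys,ys;gh)\ge1$, so $h_n(ys,ys)\le gh$.

Part (iv) follows from $h_N\ge h_n$ and $\rho_N^2=1/\{NJ(s,t;h_N)\}$.

By (iii), the continuous function $\rho_n(s,s)/s$ decreases strictly from $\infty$ to 0, so $\tau_n$ exists and is unique. It solves
$$n\int_0^{\tau_n^{1/\beta}}r^{q-1}(1+r^\gamma/\tau_n)^{-2}\,dr=1.$$
The integral is at most $\tau_n^{q/\beta}$, and is of that order if $\beta\le2$. If $\beta>2$, substitute $r=\tau_n^{1/2}x$. The integral then has order $\tau_n^{q/2}$, $\tau_n^2\log(1/\tau_n)$ or $\tau_n^{2+(q-4)/\beta}$, according as $q\le3$, $q=4$ or $q\ge5$. ∎

Both subsamples have size $N\ge n/k$. Parts (iii) and (iv) give $\rho_N(\tau,\tau)\le\tau k^{1/2-\chi q/(2\beta+q)}\le\tau/k$. Also $\ell^{2\alpha}\le(k^2/n)^{2\alpha/q}\le\tau/k$. With part (ii), we obtain, for $s,t\ge\tau$,
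$$\rho_n(s,t)^2\le\rho_N(s,t)^2\le st/k^2,\qquad\epsilon_n\le\ell^{2\alpha}\le\tau/k.\tag{A.1}$$

**Lemma 2.** *For $z\in B_{1/2}$,*
$$\tfrac12\Sigma_0-C|z|^\gamma I\preceq\Sigma(z)\preceq2\Sigma_0+C|z|^\gamma I.$$

*Proof.* By (C4), $\|\Sigma(x+z)+\Sigma(x-z)-2\Sigma(x)\|\le C|z|^\gamma$ whenever $x\pm z\in B_1$. For the upper bound, take $x=0$ and use $\Sigma(-z)\succeq0$. For the lower bound, take $x=z$ and use $\Sigma(2z)\succeq0$. ∎

In the next two lemmas, $N\in\{n_1,n_2\}$ and $s,t\in[\tau,2(pL+1)]$ are nonrandom, and $h\asymp h_N(s,t)$. Write $\rho=\rho_N(s,t)$ and $J=J(s,t;h)$. By Lemma 1(i), $NJ\asymp\rho^{-2}$ and $h^\beta\asymp\rho$. Moreover $h\to0$ uniformly.

Define the radius $x$ by $(2x)^q=q\,stJ/2$. Since $J\le h^q/(qst)$, we have $x<h/2$. By (A.1),
$$Nx^q\asymp st/\rho^2\ge k^2,\qquad(x/\ell)^q\ge ck.\tag{A.2}$$
In particular, every cell with $\kappa_G>0$ has $r_G\le2h$ and lies in $B_{2h}$.

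**Lemma 3.** *On an event that depends only on the design and has probability at least $1-C/k$, we have $\sum_Gw_Gd_GQ_G=Q(0)$ for every polynomial $Q$ of degree less than $\beta$, and*
$$\sum_G|w_G|N_G\le C,\qquad\sum_Gw_G^2\Omega_GN_G\le C\rho^2,\qquad\sum_Gw_G^2\Omega_G\le C\rho^2/k.\tag{A.3}$$
*On the same event, $w_G\ge c\rho^2/\Omega_G$ for every cell $G\subset B_{cx}$ with $d_G>0$.*

*Proof.* For scalar polynomials of degree less than $\beta$, define
$$\langle Q,Q'\rangle=\sum_G\kappa_Gd_GQ_GQ'_G,\qquad\|Q\|_r=\sup_{B_{4r}}|Q|,$$
where $Q_G=Q(z_G)$ if $d_G=0$. Put $\kappa(r)=\{(s+r^\gamma)(t+r^\gamma)\}^{-1}$.

Let $\mathcal R$ be the set of radii $h2^{-j}$, $j\ge1$, that are at least $x$. The intervals $[r,2r]$, $r\in\mathcal R$, cover $[2x,h]$. Also $\int_0^{2x}r^{q-1}\kappa(r)\,dr\le J/2$ by the definition of $x$. Hence $\sum_{r\in\mathcal R}r^q\kappa(r)\ge cJ$.

*Step 1: a lower bound for the inner product.* For $r\in\mathcal R$, let $\mathcal G_r$ be the set of cells with $r/2<|z_G|\le r$. Its cardinality is $|\mathcal G_r|\asymp Nr^q/k$. Equivalence of norms on polynomials gives
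$$\int_{r/2<|z|\le r}Q^2\ge cr^q\|Q\|_r^2,\qquad\sup_{B_{4r}}|\nabla Q|\le C\|Q\|_r/r.$$
Each $Q_G$ is a convex combination of values of $Q$ on $G$, and $\ell/r$ is small by (A.2). A Riemann sum comparison therefore yields
$$\sum_{G\in\mathcal G_r}Q_G^2\ge c_1|\mathcal G_r|\,\|Q\|_r^2,\qquad\max_{G\in\mathcal G_r}|Q_G|\le\|Q\|_r.$$

Call a cell *deficient* if $N_G<f_0k/2$. By Chebyshev's inequality, this has probability at most $C/k$. Given $N_G$, the count of another cell is binomial with $N-N_G$ trials, so the deficiency indicators of distinct cells have nonpositive covariance. The deficient fraction of $\mathcal G_r$ thus exceeds $c_1/2$ with probability at most $C/(k|\mathcal G_r|)$. These probabilities sum to at most $C/k$ over $r\in\mathcal R$.

Let $D$ be the dimension of the space of polynomials of degree less than $\alpha$. A cell that is not deficient has $d_G\ge N_G-D\ge f_0k/4$. Also $\kappa_G\ge c\kappa(r)$ on $\mathcal G_r$. Hence, with probability at least $1-C/k$, for all $Q$,
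$$\langle Q,Q\rangle\ge c\sum_{r\in\mathcal R}Nr^q\kappa(r)\|Q\|_r^2\ge cNJ\|Q\|_x^2.\tag{A.4}$$

*Step 2: the total weight.* The sum $\sum_G\kappa_GN_G$ has mean at most $CNJ(s,t;2h)\le CNJ$. Its variance is at most $CNJ/(st)\le C(NJ)^2/k^2$. So $\langle1,1\rangle\le CNJ$ with probability at least $1-C/k$.

*Step 3: the weights.* By (A.4), there is a unique $Q^*$ with $\langle Q^*,Q\rangle=Q(0)$ for all $Q$. The normal equations give $w_G=\kappa_GQ^*_G$ when $d_G>0$, which proves the reproduction property. Since $\langle Q^*,Q^*\rangle=Q^*(0)\le\|Q^*\|_x$, (A.4) gives
$$\langle Q^*,Q^*\rangle\le C\rho^2,\qquad\|Q^*\|_x\le C\rho^2.$$
When $d_G>0$ we have $N_G\le(D+1)d_G$. The first bound in (A.3) now follows from the Cauchy–Schwarz inequality and Step 2. The second follows from $\kappa_G\Omega_G\le C$.

For the third, it suffices to bound $\sum_G\kappa_G(Q_G^*)^2$. There are at most $CNx^q/k$ cells with $r_G\le4x$, and they contribute at most $C(NJ/k)\|Q^*\|_x^2$. Every other cell with $\kappa_G>0$ has $2r<r_G\le4r$ for some $r\in\mathcal R$. For a given $r$, these cells contribute at most $C(Nr^q/k)\kappa(r)\|Q^*\|_r^2$. By (A.4), the total is at most $C\langle Q^*,Q^*\rangle/k\le C\rho^2/k$.

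Finally, $\langle Q^*,1\rangle=1$ implies $Q^*(0)=\langle Q^*,Q^*\rangle\ge1/\langle1,1\rangle\ge c\rho^2$. Since $|\nabla Q^*|\le C\rho^2/x$ on $B_{4x}$, we get $Q^*\ge c\rho^2$ on $B_{cx}$ for small $c$. On that ball $K(z/h)$ is bounded below. ∎

**Lemma 4.** *Let $|a|,|b|\le1$, $a^\top\Sigma_0a\le2s$ and $b^\top\Sigma_0b\le2t$. On the event of Lemma 3,*
$$a^\top\{\hat S(s,t)-\Sigma_0\}b=\theta+Z+\mathcal E,$$
*where*
$$\theta=a^\top\Big(\sum_Gw_Gd_G\Sigma_G-\Sigma_0\Big)b,\qquad Z=\sum_Gw_G\sum_{U_i\in G}a^\top\{e_ie_i^\top-\Sigma(U_i)\}b.$$
*Conditionally on the design, $|\theta|\le C\rho$, $EZ^2\le C\rho^2$ and $E\mathcal E^2\le C(\rho^2/k+\ell^{4\alpha})$.*

*Proof.* The weights reproduce the Taylor polynomial of $\Sigma$ at 0. Hence $|\theta|\le Ch^\beta\sum_G|w_G|d_G\le C\rho$.

By Lemma 2, on a cell $G$ with $\kappa_G>0$,
$$a^\top\Sigma(z)a\le C(s+r_G^\gamma),\qquad b^\top\Sigma(z)b\le C(t+r_G^\gamma).\tag{A.5}$$
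With (C2) and (A.3), this gives $EZ^2\le C\rho^2$.

In one cell, let $e_a$ be the vector with entries $a^\top e_i$. Let $g_a$ be the vector of remainders at the $U_i$ in the Taylor expansion of $a^\top m$ about $z_G$. Its entries are $O(\ell^\alpha)$. Define $e_b$ and $g_b$ likewise, and put $H=I-M$. Since $M$ annihilates the Taylor polynomials,
$$a^\top Y_Gb=e_a^\top e_b-e_a^\top He_b+g_a^\top Me_b+e_a^\top Mg_b+g_a^\top Mg_b.$$
The first two terms have total expectation $d_Ga^\top\Sigma_Gb$. Thus $\mathcal E$ is the $w_G$-weighted sum of the centered second term and the last three terms.

By independence, (C2) and (A.5),
$$\mathrm{Var}(e_a^\top He_b)\le C\Omega_G\|H\|_F^2\le CD\Omega_G.$$
The third term has mean zero. By (A.1), its variance is at most $CN_G\ell^{2\alpha}(t+r_G^\gamma)\le CN_G\Omega_G/k$, and the fourth term is symmetric to it. The last term is at most $CN_G\ell^{2\alpha}$ in absolute value. Cells are independent given the design, so (A.3) gives the bound on $E\mathcal E^2$. ∎

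Put $T=\Sigma_0+\tau I$ and $\tilde T=\sum_js_j\hat v_j\hat v_j^\top$.

**Lemma 5.** *(i) With probability at least $1-C/k$, $T/2\preceq\tilde T\preceq2T$.*

*(ii) For each $\eta\in(0,1)$ there are $C_\eta$ and $k_0$ such that, for $k\ge k_0$, the following holds with probability at least $1-\eta$. For all unit vectors $a,b$,*
$$|a^\top(\hat\Sigma^\circ-\Sigma_0)b|\le C_\eta\{\rho_n(a^\top Ta,b^\top Tb)+\epsilon_n\},\tag{A.6}$$
*and $a^\top\hat\Sigma^\circ a\ge\tau_n$ whenever $a^\top\Sigma_0a\ge\tau$.*

*Proof.* (i) Apply Lemma 4 to the first subsample, with $s=t=\tau$ and with $a,b$ ranging over the columns of $\sqrt\tau\,T^{-1/2}$. By (A.1), on the event of Lemma 3,
$$E\big[\|T^{-1/2}(\tilde S-\Sigma_0)T^{-1/2}\|_F^2\,\big|\,U_1,\dots,U_n\big]\le C/k^2.$$
So $T/2\preceq\tilde S+\tau I\preceq3T/2$ with probability at least $1-C/k$. On this event each $\tilde\lambda_j\ge-\tau/2$, and hence $\tilde S+\tau I\preceq\tilde T\preceq\tilde S+3\tau I/2\preceq2T$.

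(ii) Condition on a first subsample for which (i) holds. Then $s_j\in[\tau,2(pL+1)]$ and $\hat v_j^\top\Sigma_0\hat v_j\le2s_j$. Since $n_2\ge n/2$, Lemma 1(iv) gives $\rho_{n_2}\asymp\rho_n$ and $h(s_j,s_l)\asymp h_{n_2}(s_j,s_l)$. Also $\ell^{2\alpha}\le C\epsilon_n$ for this subsample. Lemmas 3 and 4 and Chebyshev's inequality give
$$|\hat v_j^\top(\hat\Sigma^\circ-\Sigma_0)\hat v_l|\le C\eta^{-1/2}\{\rho_n(s_j,s_l)+\epsilon_n\}\quad\text{for all }j,l,$$
except with probability $\eta/2+C/k$.

For a unit vector $a=\sum_ja_j\hat v_j$, we have $a_j^2s_j\le a^\top\tilde Ta\le2a^\top Ta$. The same holds for $b$. Applying Lemma 1(ii) in each argument yields
$$|a_jb_l|\,\rho_n(s_j,s_l)\le2\rho_n(a^\top Ta,b^\top Tb).$$
Summing over $j$ and $l$ proves (A.6).

If $y=a^\top\Sigma_0a\ge\tau$, then (A.1) and (A.6) give $a^\top\hat\Sigma^\circ a\ge y(1-3C_\eta/k)$. For $k\ge6C_\eta$, this is at least $\tau/2\ge\tau_n$. ∎

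### B. Proofs of Theorem 1 and Corollary 1

*Part (a).* Since $\lambda\ge\tau$ and $k\to\infty$, Lemmas 3 and 5 show that the following hold with probability tending to one: $\hat\Sigma=\hat\Sigma^\circ$; $\Sigma_0/2\preceq\tilde T\preceq4\Sigma_0$; and the conclusions of Lemma 3 are valid for all pairs $(s_j,s_l)$.

Write $A_{jl}=\hat v_j^\top A\hat v_l$ and $\rho_{jl}=\rho_n(s_j,s_l)$. We first show that
$$\max_{j,l}|A_{jl}|\rho_{jl}\asymp R_n.\tag{B.1}$$
Let $(\lambda_j,v_j)$ be the eigenpairs of $\Sigma_0$. We have $(v_{j'}^\top\hat v_j)^2s_j\le v_{j'}^\top\tilde Tv_{j'}\le4\lambda_{j'}$. Expand $A$ in the basis $v_{j'}v_{l'}^\top$ and apply Lemma 1(ii) in each argument. This gives $|A_{jl}|\rho_{jl}\le CR_n$. Interchanging the two bases gives the reverse bound.

Now apply Lemma 4 with $a=\hat v_j$ and $b=\hat v_l$, multiply by $A_{jl}$, and sum. The terms $\theta$ and $Z$ add up to $\theta_n$ and $Z_n$, and $|\theta_n|+V_n^{1/2}\le CR_n$. Since $s_j\ge\lambda/2$, (2.3) gives $\epsilon_n=o(\rho_{jl})$. The remainders therefore add up to $o_P(R_n)$.

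For $U_i\in G$, put $\pi_i=\sum_{j,l}A_{jl}^2(w_i^{jl})^2\Omega_G^{jl}$, where $\Omega_G^{jl}$ is $\Omega_G$ for the pair $(s_j,s_l)$. By (A.3) and (B.1),
$$\sum_i\pi_i\le CR_n^2,\qquad\max_i\pi_i\le CR_n^2/k.$$
Given $\mathcal F$, the summands of $Z_n$ are independent and centered. By (C2) and (A.5), the $i$th summand has absolute moment of order $2+\delta/2$ at most $C\pi_i^{1+\delta/4}$. The sum of these moments, divided by $R_n^{2+\delta/2}$, is at most $Ck^{-\delta/4}\to0$.

Consider any sequence of realizations of $\mathcal F$ in the above event, along which $V_n/R_n^2$ converges. If the limit is positive, Lyapunov's theorem applies. If it is zero, both laws converge to the point mass at zero. Since $V_n/R_n^2$ is bounded on the event, the claim follows.

*Part (b).* It suffices to show that $V_n\ge cR_n^2$ with probability tending to one. Order the indices so that $s_1\le\dots\le s_p$, and put $y_j=\max_{l\ge j}|A_{jl}|\rho_{jl}$. For an array $W=(W_i)$, define the seminorm
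$$\|W\|_*^2=\sum_i\|\Sigma(U_i)^{1/2}W_i\Sigma(U_i)^{1/2}\|_F^2.$$
By (2.4), $V_n\ge c_0\|W\|_*^2$. Let $W^{(j)}$ retain only the terms of $W$ in which both indices are at least $j$. By (A.3) and (A.5),
$$\|W-W^{(j)}\|_*\le C\sum_{j'<j}y_{j'}.\tag{B.2}$$

Fix $l\ge j$, and let $x$ be the radius in (A.2) for the pair $(s_j,s_l)$. Because $q=1<\gamma$,
$$x\le C\int_0^\infty(1+r^\gamma/s_j)^{-1}\,dr\le Cs_j^{1/\gamma}.$$
Take $c_2$ small and $|z|\le c_2x$. Lemma 2 gives $\Sigma(z)\succeq\tilde T/8-(s_j/16)I$. So the compression of $\Sigma(z)$ to the span of $\hat v_j,\dots,\hat v_p$ dominates $\mathrm{diag}(s_j,\dots,s_p)/16$.

For symmetric $W$, the quantity $\mathrm{tr}\{(W\Sigma)^2\}$ is nondecreasing in $\Sigma\succeq0$. An observation with $|U_i|\le c_2x$ therefore contributes at least $c\,s_js_lA_{jl}^2(w_i^{jl})^2$ to $\|W^{(j)}\|_*^2$.

On cells $G\subset B_{c_2x}$ we have $\Omega_G^{jl}\le Cs_js_l$. If $d_G>0$, Lemma 3 then gives $w_i^{jl}\ge c\rho_{jl}^2/(s_js_l)$. By Markov's inequality, with probability tending to one at most half of the cells in $B_{c_2x}$ are deficient. By (A.2), the others contain at least $cn_2x\ge cs_js_l/\rho_{jl}^2$ observations. Hence $\|W^{(j)}\|_*^2\ge cA_{jl}^2\rho_{jl}^2$.

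Maximizing over $l$ and using (B.2), we obtain
$$y_j\le C\Big(\|W\|_*+\sum_{j'<j}y_{j'}\Big).$$
Induction on $j$ gives $\max_jy_j\le C\|W\|_*$, and (B.1) completes the proof. ∎

*Proof of Corollary 1.* Here $\tau\to0$ and $\rho_n(\lambda,\lambda)\asymp n^{-2/5}$. Also $\epsilon_n=o(n^{-2/5})$, since $\alpha>1/5$ and $k\le\log n$. So (2.3) holds, and with probability tending to one all the bandwidths equal $h$.

Uniformly over cells with $\kappa_G>0$, we have $\Omega_G^{jl}/(s_js_l)\to1$, and $\ell/h\to0$. There are $O(h/\ell)$ such cells, so $\sum_G(N_G-d_G)=O(nh/k)$ over them. Moreover $n_2/n\to1$. By the law of large numbers, the Gram matrix of $(1,z/h)$ under $\langle\cdot,\cdot\rangle$, multiplied by $s_js_l/(nh)$, converges in probability to $f(0)\,\mathrm{diag}(1,\mu_2)$.

It follows that, uniformly over observations in cells with $d_G>0$ and $\kappa_G>0$,
$$W_i=\frac{K(U_i/h)A+o_P(1)}{nhf(0)}.$$
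The cells in the window with $d_G=0$ contain only $O(nh/k)$ observations.

Choose the symmetric $A$ with $\mathrm{tr}(A\Sigma)=\sigma_{j_1j_2}$. Then $nhV_n\to\nu_0\omega_{j_1j_2}(0)/f(0)$ in probability. The weights reproduce affine functions exactly, so Taylor's formula gives
$$\theta_n=\tfrac12\sum_iM_{ii}U_i^2\,\mathrm{tr}\{W_i\ddot\Sigma(0)\}+o_P(h^2)=\tfrac12h^2\mu_2\ddot\sigma_{j_1j_2}(0)+o_P(h^2).$$
Now apply Theorem 1(a). ∎

### C. Proof of Theorem 2

Work on the event of Lemma 5(ii), and let $a$ be a unit vector. If $a^\top\Sigma_0a\ge\tau$, then $a^\top\hat\Sigma^\circ a\ge\tau_n$. Otherwise, (A.6) and Lemma 1(iii) give
$$a^\top\hat\Sigma^\circ a\ge-C_\eta\{2\rho_n(\tau,\tau)+\epsilon_n\}.$$
Since $\tau_n\le\rho_n(\tau,\tau)$, the multiple of $I$ added in (2.2) is at most $(2C_\eta+1)\{\rho_n(\tau,\tau)+\epsilon_n\}$. By monotonicity of $\rho_n$, it is absorbed into the right side of (A.6). ∎

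### D. Proofs of Theorem 3 and Corollary 2

We use the two-point method (Tsybakov (2009), Chapter 2). If two laws, or mixtures of laws, have Kullback–Leibler divergence $\mathrm{KL}$, then every test errs with probability at least $\{1-(\mathrm{KL}/2)^{1/2}\}/2$ under one of them. Also, if $S_0\succ0$ and $S_1\succeq S_0/2$, then
$$\mathrm{KL}\{N(0,S_1)\,\|\,N(0,S_0)\}\le\tfrac12\|S_0^{-1/2}(S_1-S_0)S_0^{-1/2}\|_F^2,\tag{D.1}$$
because $y-\log(1+y)\le y^2$ for $y\ge-1/2$.

Fix a smooth $\phi$ supported in $B_1$, with $0\le\phi\le1$ and $\phi(0)=1$. Fix $c_3\in(0,1]$ such that $c_3|z|^\gamma\in\mathcal H(\beta,L/4)$. All hypotheses below have Gaussian errors and the same design, and they agree outside $B_1$.

*Part (a).* Let $(j,l)$ attain the maximum in $R_n(A,\Gamma)$. Put $h=h_n(\lambda_j,\lambda_l)$, which is below 1 for large $n$, and $\rho=h^\beta$. Take $m=0$ and
$$\Sigma^{(0)}(z)=\Gamma+c_3|z|^\gamma I,\qquad\Sigma^{(1)}(z)=\Sigma^{(0)}(z)+c_4\rho\,\phi(z/h)(v_jv_l^\top+v_lv_j^\top).$$
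Both satisfy (C4) if $c_4$ is small. The perturbation, standardized by $\Sigma^{(0)}(z)$ as in (D.1), has Frobenius norm at most
$$Cc_4\rho\,\{(\lambda_j+|z|^\gamma)(\lambda_l+|z|^\gamma)\}^{-1/2}\,1\{|z|\le h\}.$$
Since $\lambda_j,\lambda_l\ge\tau_n$, Lemma 1(ii) gives $\rho^2\le\lambda_j\lambda_l$. The norm is thus at most $1/2$ for small $c_4$, and both laws lie in $\mathcal P(\Gamma)$.

By (D.1), the divergence between the two samples is at most $Cc_4^2\,n\rho^2J(\lambda_j,\lambda_l;h)=Cc_4^2$. This is at most $1/2$ for small $c_4$. The two values of $\mathrm{tr}(A\Sigma_0)$ differ by $2c_4R_n(A,\Gamma)$, which proves (a).

*Part (b).* We let a random mean imitate additional noise, an idea used by Wang et al. (2008) and Shen et al. (2020). Choose $\zeta>0$ with $\zeta(1+2\alpha/q)<\zeta_0$, and let $\zeta'=\zeta/(4+2q/\beta)$. Put
$$\rho=\rho_n(\lambda,\lambda),\qquad\Delta=n^{\zeta'}\rho,\qquad h=\Delta^{1/\beta},\qquad\ell'=n^{-(1+\zeta)/q}.$$
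Then $\Delta\to0$, and $h\ge\tau_n^{1/\beta}\ge\ell'$ by Lemma 1(v). Let $V(z)=\lambda+\Delta+c_3|z|^\gamma$.

Under the first hypothesis, $m=0$, and $\Sigma(z)$ is $V(z)I$ with $c_4\Delta\phi(z/h)^2$ added to its $(1,1)$ entry. Under the second, $\Sigma(z)=V(z)I$, and the only nonzero component of the mean is
$$m_1(z)=(c_4\Delta)^{1/2}\phi(z/h)\sum_{j\in\mathbb Z^q}\xi_j\,\psi(z/\ell'-j).$$
Here the $\xi_j$ are independent standard normal variables, and $\psi$ is smooth and compactly supported with $\sum_j\psi(\cdot-j)^2=1$. For small $c_4\le1$, both covariance functions satisfy (C4).

Only polynomially many $\xi_j$ occur, so their maximum is $O(\sqrt{\log n})$ with probability tending to one. On that event, the squared Hölder norm of $m_1$ is at most
$$C\Delta\,\ell'^{-2\alpha}\log n\le Cn^{\zeta'+2\alpha\zeta/q-\zeta_0}\log n\to0.$$
Conditioning the prior on (C3) therefore changes the mixture by $o(1)$ in total variation.

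Consider the unconditioned mixture. Given the design, the vector $(X_{11},\dots,X_{n1})$ is centered Gaussian under both hypotheses, with the same variances. Under the first hypothesis its covariance matrix $S_0$ is diagonal. Under the second, its covariance matrix satisfies $S_1\succeq\mathrm{diag}\{V(U_i)\}\succeq S_0/2$. The off-diagonal entries of $S_1$ are at most $\Delta$ in absolute value. They vanish unless $U_i,U_{i'}\in B_h$ and $|U_i-U_{i'}|\le C\ell'$. The other coordinates of $X$ are independent of the first and have the same law under both hypotheses.

Use (D.1) and the inequality $2/\{V(U_i)V(U_{i'})\}\le V(U_i)^{-2}+V(U_{i'})^{-2}$, and average over the design. With Lemma 1(i), this gives
$$\mathrm{KL}\le Cn^2\ell'^q\Delta^2J(\lambda,\lambda;h)\le Cn^{-\zeta}(\Delta/\rho)^{2+q/\beta}=Cn^{-\zeta/2}\to0.$$

The two values of $\sigma$ differ by $c_4\Delta$, and both are at most $\lambda+2\Delta\le3n^{\zeta'}\lambda$. By Lemma 1(iii),
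$$\rho_n(\sigma,\sigma)\le3\Delta\,n^{-\zeta'q/(2\beta+q)}.$$
The claim follows for any positive $\zeta_1<\zeta'q/(2\beta+q)$. ∎

*Proof of Corollary 2.* (a) The lower bound is Theorem 3(a). For fixed $k$, (2.5) and $\rho_n(\lambda,\lambda)\le\lambda$ give $\tau=O(\lambda)$ and $\epsilon_n=O\{\rho_n(\lambda,\lambda)\}$. Apply Theorem 2 to the eigenvectors of $\Gamma$ and use Lemma 1(ii). This gives $|v_j^\top(\hat\Sigma-\Sigma_0)v_l|\le C\rho_n(\lambda_j,\lambda_l)$ for all $j,l$. Multiply by $|v_j^\top Av_l|$ and sum.

(b) If $\lambda/\tau_n\to\infty$, let $k\to\infty$ slowly enough that $\tau\le\lambda$. Theorem 2, applied to the eigenvectors of $\Sigma_0$, and (A.1) give
$$\|\Sigma_0^{-1/2}(\hat\Sigma-\Sigma_0)\Sigma_0^{-1/2}\|_F=O_P(1/k)$$
uniformly over the class.

Conversely, suppose $\lambda=O(\tau_n)$ along a subsequence. Apply Theorem 3(a) to $\sigma_{11}(0)$ with $\Gamma=2\max(\lambda,\tau_n)I$. Every law in $\mathcal P(\Gamma)$ has $\Sigma_0\succeq\lambda I$ and $\sigma_{11}(0)=O(\tau_n)$. Under one of these laws, the error is at least $c\tau_n$ with probability bounded away from zero. So the relative error does not tend to zero uniformly. ∎
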